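# Online Dynamic Programming with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Expanded Hedge and Component Hedge learn any min-sum dynamic program by storing one weight per multiedge of its multi-DAG $(V,M)$ (Rahmanian, Warmuth and Vishwanathan, 2017). We ask how much smaller the learner's hypothesis can be. Our main result is an unconditional exponential lower bound. For every constant $a$ there are multi-DAGs of size polynomial in $n$ on which every learner with $n^a$ bits of memory has linear regret for $2^n$ trials. This holds with full information and an oblivious adversary, even though some multipath has zero loss and a description of $O(n\log n)$ bits. On the same instances Component Hedge has regret $n^{O(\log n)}$, and exhaustive search shows that the exponent $n$ is optimal up to a logarithmic factor. We also determine the worst-case memory needed for polynomial regret. Up to polylogarithmic factors it is $|V|$, the size of the offline dynamic programming table.

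## 1 Introduction

We study a learner that faces one dynamic programming problem over many trials, with new losses in each trial. Rahmanian, Warmuth and Vishwanathan (2017) represent the subproblems as the vertices $V$ of a *multi-DAG*, the recursive steps as its *multiedges* $M$, and the solutions as *multipaths*. They extend Expanded Hedge (EH; Takimoto and Warmuth, 2003) and Component Hedge (CH; Koolen, Warmuth and Kivinen, 2010) to this setting. Both algorithms compress a distribution over exponentially many solutions into $|M|$ weights.

There are two natural targets for further compression. One is the size of the offline table, which has only $|V|$ entries. The other is the size of a good solution, which can be smaller still.

For unstructured experts, even the second target can be met. Following Peng and Zhang (2023), Peng and Rubinstein (2023) obtain regret $\tilde O(\sqrt{NT})$ for $N$ experts and $T$ trials with polylogarithmic memory. Their trade-off nearly matches the lower bound of Srinivas, Woodruff, Xu and Zhou (2022). So against an oblivious adversary, small memory costs only a factor polynomial in the length of the loss vector. Peng and Rubinstein ask what happens for structured experts and succinctly represented losses. The expert lower bounds do not settle this: they give every expert its own independent losses, whereas here $|M|$ numbers determine the losses of all solutions.

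We show that for dynamic programming the first target is attainable and the second is not.

- **Small memory can cost exponentially many trials** (Theorem 7). A learner with room for polynomially many good solutions may do hardly better than trying solutions one at a time.
- **The table size is the threshold for polynomial regret.** Memory $\tilde O(|V|)$ always suffices (Theorem 8). For each polynomial regret bound, memory $|V|/\mathrm{polylog}|V|$ is in general too little (Theorem 11).

The first result resembles the memory–sample lower bound of Raz (2016) for parities. In our setting, however, the loss is linear in polynomially many components, all of which are observed. The mean loss of any one component is therefore easy to estimate. We obtain hardness from an adversary that changes on $n$ different time scales.

**Paper Outline.** Section 2 fixes the model. Section 3 constructs a code, builds a dynamic program from it, and proves the exponential bound. Section 4 locates the threshold for polynomial regret. Section 5 compares the bounds and lists open questions.

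## 2 Background

### 2.1 Multipaths

A multiedge is a pair $m=(v,U)$ with *tail* $v\in V$ and set of *heads* $U\subseteq V$. In a multi-DAG $\mathcal H=(V,M)$, the arcs from tails to heads form an acyclic graph with a single source $s$. Vertices without outgoing multiedges are sinks.

A multipath is a count vector $\pi\in\mathbb N^M$ with outflow one at $s$ and with outflow equal to inflow at every other non-sink. It *visits* $s$ and the vertices of positive inflow. Thus every visited non-sink has an outgoing multiedge whose heads are all visited. We write $D$ for the largest value of $\|\pi\|_1$.

In trial $t$ the learner predicts $\pi_t$, sees $\ell_t\in[0,1]^M$, and pays $\pi_t\cdot\ell_t$. The loss sequence is fixed in advance. The regret is the learner's expected total loss minus the total loss $L^*$ of the best multipath. When $L^*=0$, the bound of Rahmanian et al. for CH is
$$\mathcal R_{\rm CH}\le D\log|M|+D\log D. \tag{1}$$

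### 2.2 Learners with Bounded Memory

**Definition 1 ($S$-Bit Learner).** An $S$-bit learner has a random string $\omega$ and states $\sigma_t\in\{0,1\}^S$, with $\sigma_0$ fixed. Its prediction $\pi_t$ is any function of $(t,\omega,\sigma_{t-1})$. Its next state $\sigma_t$ is any function of $(t,\omega,\sigma_{t-1},\ell_t)$. These functions may depend on $\mathcal H$ and $T$.

Only the memory carried between trials is counted, and computation is unrestricted. Our lower bounds use random loss sequences that do not depend on the learner. In their proofs we may therefore fix $\omega$ and treat the learner as deterministic.

## 3 An Exponential Lower Bound

We first construct a code in which any small family of codewords is nearly disjoint. We then give a dynamic program in which every multipath that uses few symbols contains a codeword. Finally we show that a learner with small memory cannot keep finding codewords of zero loss.

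Fix an integer $a\ge1$ and let $n$ be large and even. Constants hidden in $O(\cdot)$ may depend on $a$, and none has been optimized. Put
$$S=n^a,\quad K=nS^2,\quad r=1000,\quad \varepsilon=\tfrac1{250},\quad Q=K^{3/\varepsilon},\quad R=\lceil\log_{1+\varepsilon}K\rceil .$$

### 3.1 The Code

We use a code on an expander in the style of Tanner (1981) and Sipser and Spielman (1996), with random local constraints.

By Friedman (2008), for all large even $n$ there is a simple $r$-regular graph $G$ on $[n]$ whose nontrivial eigenvalues have absolute value at most $2\sqrt{r-1}+1\le r/15$. We call its vertices *positions*. The standard spectral bounds on cuts and induced subgraphs give:

- **(E1)** At least $0.09r|A|$ edges leave any set $A$ of at most $0.9n$ positions.
- **(E2)** Any set of at most $0.1n$ positions induces average degree at most $r/6$.

By (E1), the diameter of $G$ is at most $2\lceil\log_{1.09}n\rceil\le R$.

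A *symbol* at position $u$ assigns a value in $[Q]$ to each edge at $u$. Its *ports* are the resulting $r$ pairs (edge, value). Symbols at adjacent positions *fit* if they share a port. Given a set $\Sigma$ of symbols, a *codeword* $x=(x_u)_{u\in[n]}$ chooses a symbol of $\Sigma$ at every position so that adjacent symbols fit.

**Lemma 2.** *There is a set $\Sigma$ with the following properties.*

*(a) Two symbols of $\Sigma$ at the same position differ on more than $r/3$ edges.*

*(b) Every $Z\subseteq\Sigma$ with $|Z|\le K$ has at least $(\frac12-2\varepsilon)r|Z|$ distinct ports.*

*(c) If each symbol is retained independently with probability $q\ge K^{-240}$, then with probability at least $3/4$ some codeword is entirely retained.*

**Proof.** Put each possible symbol in $\Sigma_0$ independently with probability $p=Q^{-(1/2-\varepsilon)r}$. Obtain $\Sigma$ by deleting both members of every pair that violates (a).

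A set of $z\le K$ symbols violating (b) is specified by a list of $\lfloor(\frac12-2\varepsilon)rz\rfloor$ ports, together with $r$ indices into this list for each symbol. The expected number of such sets in $\Sigma_0$ is at most
$$(nrQ)^{(1/2-2\varepsilon)rz}(rK)^{rz}p^z\le(nr^2KQ^{-\varepsilon})^{rz}=(nr^2/K^2)^{rz}.$$
The sum over $z\ge1$ is $o(1)$.

For (c) it suffices to take $q=K^{-240}$. Let $N$ count the assignments of values to all edges of $G$ whose $n$ symbols are in $\Sigma_0$ and retained. A set $A$ of positions touches at least $r|A|/2$ edges. So two uniform assignments have the same symbols on $A$ with probability at most $Q^{-r|A|/2}$, and
$$\frac{\mathbb E N^2}{(\mathbb E N)^2}\le\sum_{A\subseteq[n]}\big(Q^{r/2}pq\big)^{-|A|}=(1+K^{240-3r})^n=1+o(1).$$
Hence $N>\mathbb EN/2$ with probability $1-o(1)$.

Given that an assignment is counted, one of its symbols is deleted with probability at most $n2^rQ^{r/3}p=o(1)$. By Markov's inequality, fewer than $\mathbb EN/2$ counted assignments lose a symbol, with probability $1-o(1)$.

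Thus a retained codeword exists with probability $1-o(1)$ over $\Sigma_0$ and the retention. Some choice of $\Sigma_0$ therefore satisfies both (b) and (c). ∎

Fix this $\Sigma$. Two symbols of a set $Z$ are *linked* in $Z$ if they fit and no third symbol of $Z$ has their common port. A link is a forced move: inside $Z$, either symbol determines the other.

**Lemma 3.** *Let $\emptyset\ne Z'\subseteq Z\subseteq\Sigma$ with $|Z|\le K$ and $|Z|\le(1+\varepsilon)|Z'|$. Suppose each symbol of $Z'$ fits a symbol of $Z$ at every neighboring position. Then for some $e\in Z'$, the symbols reachable from $e$ by at most $R$ links of $Z$ occupy more than $0.9n$ positions.*

**Proof.** Let $z=|Z'|$. Divide the $r|Z|$ incidences between symbols of $Z$ and their ports into three classes:

- $I_1$ incidences at ports used from only one endpoint of their edge;
- $I_2$ incidences at ports used exactly once from each endpoint, which are the links;
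- $I_3$ incidences at the remaining ports, each of which is used at least three times.

The first class involves only $Z\setminus Z'$, so $I_1\le\varepsilon rz$. By Lemma 2(b),
$$(\tfrac12-2\varepsilon)r|Z|\le I_1+\frac{I_2}2+\frac{I_3}3=\frac{r|Z|}2+\frac{I_1}2-\frac{I_3}6 .$$
This gives $I_3\le16\varepsilon rz$. At most $\varepsilon rz$ links leave $Z'$. So all but $17\varepsilon rz$ incidences of $Z'$ belong to links inside $Z'$.

Now partition the link graph on $Z'$ by ball growing (Awerbuch, 1985). Pick a remaining symbol, and enlarge the ball around it in the remaining graph until the next step would multiply its size by at most $1+\varepsilon$. Remove this ball and repeat. Each ball $C$ has radius at most $R$, and its removal cuts at most $\varepsilon r|C|$ links. By averaging, some ball $C$ has at most $19\varepsilon r|C|<0.09r|C|$ incidences that do not belong to links inside $C$.

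Let $c(u)$ be the number of symbols of $C$ at position $u$. The links across an edge $uv$ form a matching, so at least $|c(u)-c(v)|$ incidences on that edge are unmatched. If $C$ occupied at most $0.9n$ positions, applying (E1) to each set $\{u:c(u)\ge i\}$ would give
$$\sum_{uv\in E(G)}|c(u)-c(v)|\ge0.09r|C|,$$
a contradiction. Take $e$ to be the center of $C$. ∎

**Lemma 4.** *In any family of at most $S^2$ distinct codewords, one can select at least $0.9n$ symbols from each codeword so that the selected sets are disjoint.*

**Proof.** Apply Lemma 3 with $Z=Z'$ the union of the family, and let $C$ be the resulting set of reachable symbols. A member of the family that contains one end of a link contains the other. So any member that meets $C$ contains all of $C$.

Suppose two members contain $C$. They differ on a nonempty set $A$ of fewer than $0.1n$ positions. By Lemma 2(a), each position of $A$ has more than $r/3$ neighbors in $A$, contradicting (E2). So exactly one member meets $C$. Select $C$ for it, remove it from the family, and continue by induction. ∎

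### 3.2 The Dynamic Programming Representation

The subproblems describe two tokens that walk on $G$ and carry symbols. A token that moves must pick up a fitting symbol, and the tokens must agree when they meet. This is a local consistency test related to the existential pebble games of Kolaitis and Vardi (1995).

The vertices are a source $s$, a sink $\bot$, symbols $e$, and triples $(e,f,d)$ with $0\le d\le3R^2$. Each codeword $x$ defines a multipath $\pi_x$ through the following choice of outgoing multiedges.

| Tail | Heads |
|---|---|
| $s$ | $(x_1,x_1,3R^2)$ |
| $(x_u,x_v,d)$ with $d\ge1$ | $(x_u,x_v,d-1)$; all $(x_{u'},x_v,d-1)$ with $u'$ adjacent to $u$; all $(x_u,x_{v'},d-1)$ with $v'$ adjacent to $v$ |
| $(x_u,x_v,0)$ | $x_u$ and $x_v$ |
| $x_u$ | $\bot$ |

Let $\mathcal H_n$ consist of all vertices and multiedges used by some $\pi_x$. A multiedge is specified by $d$ and at most $2r+2$ symbols, so $|M|=n^{O(1)}$. Also
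$$D\le5(2r+1)^{3R^2}=n^{O(\log n)}.$$
Each $\pi_x$ has $O(n^2\log^2n)$ nonzero counts, and there are at most $Q^{rn/2}=2^{O(n\log n)}$ codewords.

A general multipath can mix multiedges that come from different codewords. The next lemma limits what it gains by doing so.

**Lemma 5.** *If a multipath of $\mathcal H_n$ visits at most $K$ symbols, then it visits all the symbols of some codeword.*

**Proof.** Let $P_d$ be the set of pairs $(e,f)$ for which $(e,f,d)$ is visited. The construction gives three facts.

1. $\emptyset\ne P_d\subseteq P_{d-1}$ for $d\ge1$, and all symbols occurring in $P_0$ are visited.
2. If $(e,f)\in P_d$ with $d\ge1$, then for either entry and each position adjacent to it, that entry can be replaced by a fitting symbol at that position to give a pair in $P_{d-1}$.
3. If $(e,f)\in P_d$ and $e,f$ have the same position, then $e=f$.

Let $Z_d$ be the set of first entries of $P_d$. Since $|Z_0|\le K\le(1+\varepsilon)^R$, some $d\in\{3R,6R,\dots,3R^2\}$ has $|Z_{d-3R}|\le(1+\varepsilon)|Z_d|$. Let $e$ be given by Lemma 3 for $Z'=Z_d$ and $Z=Z_{d-3R}$. For $0\le i\le2R$ define
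$$F_i=\{f:(e,f)\in P_{d-i}\}.$$
These sets are nonempty and increasing in $i$. By Fact 2 and the diameter bound, $F_R$ has a symbol at every position. Let $A_i$ be the set of positions where $F_i$ has at least two symbols.

We claim that $|A_{2R}|<0.1n$. Suppose $e'$ is reachable from $e$ by at most $R$ links, and $f\in F_{2R}$ has the same position as $e'$. Starting from $(e,f)$, use Fact 2 to move the first entry along the positions of this path. Every symbol obtained lies in $Z$, so each move must follow the link. Hence $(e',f)\in P_{d-3R}$, and $f=e'$ by Fact 3. Such $e'$ occupy more than $0.9n$ positions, which proves the claim.

Next take $u\in A_{i-1}\subseteq A_i$ and two symbols of $F_{i-1}$ at $u$. If a neighbor $v$ is outside $A_i$, both symbols fit the unique symbol of $F_i$ at $v$, so they agree on $uv$. By Lemma 2(a), $u$ has more than $r/3$ neighbors in $A_i$. Then (E2) gives $|A_{i-1}|\le|A_i|/2$.

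Since $R-1>\log_2n$, the set $A_{R+1}$ is empty. So $F_R=F_{R+1}$ has exactly one symbol at each position, and by Fact 2 it is a codeword. ∎

### 3.3 A Communication Problem

Split the positions into equal *left* and *right* halves, and call symbols left or right accordingly. Set
$$\tau=\lceil2\log_2K\rceil,\qquad\alpha=40\tau/n .$$
Suppose symbols are *marked* independently, each with some probability at least $\alpha/2$. A codeword is *clean* if it has fewer than $\tau$ marks.

Alice sees the right marks and Bob sees the left marks. They want to find clean codewords. This is a variant of the two-party problem of Göös, Gur, Jain and Li (2025), which builds on Yamakawa and Zhandry (2022). We need a one-way bound that decays exponentially in the number of codewords requested.

**Lemma 6.** *Let $1\le k\le S$. Alice sends $kS$ bits, and Bob then outputs $k$ codewords, both acting deterministically. The probability that the outputs are distinct and all clean is at most $(2kS\,2^{-\tau})^k$.*

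**Proof.** First consider any fixed $i\le S^2$ distinct codewords. By Lemma 4 they contain disjoint sets of at least $0.4n$ left symbols each. The number $X$ of marks in one such set has mean at least $8\tau$, so
$$\Pr[X<\tau]\le2^\tau\,\mathbb E2^{-X}\le2^\tau e^{-4\tau}\le2^{-\tau}.$$
Therefore
$$\Pr[\text{all }i\text{ codewords have fewer than }\tau\text{ left marks}]\le2^{-\tau i}, \tag{2}$$
and the same holds on the right.

Let $\delta$ be the success probability. Run Bob $S$ times, with independent copies of the left marks and the same right marks. By Jensen's inequality, all runs succeed with probability at least $\delta^S$.

We bound this probability by a union bound over Alice's message and over *patterns*. A pattern says, for each of the $kS$ outputs, either that it is a first occurrence or which output of an earlier run it repeats. There are $2^{kS}$ messages and at most $(kS)^{kS}$ patterns. Fix one of each, and let $b$ be the number of first occurrences. The outputs now depend only on the left marks.

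The codewords that a run must repeat are determined by the earlier runs. For success they must be distinct, and each must have fewer than $\tau$ marks in the new left copy. Applying (2) run by run gives a factor $2^{-\tau(kS-b)}$. Given all left copies, the $b$ distinct codewords must each have fewer than $\tau$ right marks, which gives a factor $2^{-\tau b}$. Hence $\delta^S\le(2kS\,2^{-\tau})^{kS}$. ∎

### 3.4 The Adversary

For each *level* $j=1,\dots,n$, every symbol independently receives a *$j$-mark* with probability $\alpha$. The marks never change, but some of them are temporarily hidden.

Divide the trials into consecutive *$j$-epochs* of length $2^{j-1}$.

- At the start of each odd-numbered $j$-epoch, toss a fair coin for every left symbol. It decides whether that symbol's $j$-mark, if present, is hidden during the epoch. All right $j$-marks are shown.
- In even-numbered $j$-epochs, exchange left and right.

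The multiedge $(e,\{\bot\})$ has loss one when $e$ shows a mark of any level. All other losses are zero.

**Regret Bound.** A $j$-epoch contains exactly two $(j-1)$-epochs, which will play the roles of Alice and Bob. The learner's state at the start of the $j$-epoch acts as advice. We remove it by solving many instances at once and guessing the advice. This is a standard device, also used by Peng and Rubinstein (2023) against adaptive adversaries.

**Theorem 7.** *Fix an integer $a\ge1$. For all large even $n$, the multi-DAG $\mathcal H_n$ has $|M|=n^{O(1)}$ and $D=n^{O(\log n)}$, and the following holds. For every $T\le2^n$ and every $n^a$-bit learner, there is a sequence of losses in $\{0,1\}^M$ on which some $\pi_x$ has total loss zero and the learner has regret at least $T/2$.*

**Proof.** Fix a trial $t$. We bound the probability that the learner has zero loss in it.

There are at most $2^S$ possible predictions in trial $t$. Each symbol independently shows a $1$-mark with probability at least $\alpha/2$. So the probability that some possible prediction visits more than $K$ symbols and has zero loss is at most $2^Se^{-\alpha K/2}\le2^{-\tau}$.

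If the prediction visits at most $K$ symbols, use Lemma 5 and a fixed rule to select a codeword $x$ that it visits. Otherwise let $x$ be a default codeword. In both cases $x$ is a function of $\sigma_{t-1}$. It remains to bound the probability that all marks of $x$ are hidden in trial $t$.

Call $x$ *$j$-clean* if it has fewer than $\tau$ marks of level $j$. We distinguish cases by the first level at which $x$ is not clean.

*The first such level is $1$.* The level-one coins of trial $t$ are independent of $x$ and of the marks. They hide $\tau$ given marks with probability at most $2^{-\tau}$.

*The first such level is $j\ge2$.* Let $\mathcal E$ be the event that $x$ is $(j-1)$-clean, is not $j$-clean, and has all its $j$-marks hidden in trial $t$. Let $\xi$ denote the level-$j$ coins of the current $j$-epoch, and let $\zeta$ denote all the adversary's other randomness. Put $\varphi(\zeta)=\Pr[\mathcal E\mid\zeta]$. The state at the start of this epoch depends only on $\zeta$.

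Run the epoch $S$ times, with the same $\zeta$ and independent copies $\xi_1,\dots,\xi_S$. Given $\zeta$, the probability that a run satisfies $\mathcal E$ with any one specified codeword is at most $2^{-\tau}$. Revealing the runs in order, we get
$$\Pr[\text{the runs give }S\text{ distinct }(j-1)\text{-clean codewords}]\ \ge\ \mathbb E\big[(\varphi-S2^{-\tau})_+^S\big]. \tag{3}$$

The current $j$-epoch consists of an odd $(j-1)$-epoch followed by an even one. Condition on:

- the marks of all levels other than $j-1$;
- all coins, including $\xi_1,\dots,\xi_S$, except the level-$(j-1)$ coins of these two epochs;
- the left $(j-1)$-marks shown in the odd epoch, and the right $(j-1)$-marks shown in the even epoch.

The $(j-1)$-marks remain independent. Each now has probability either $1$ or $(\alpha/2)/(1-\alpha/2)$, so Lemma 6 applies to them.

Fix a candidate starting state. Knowing the right $(j-1)$-marks, Alice simulates all $S$ runs through the odd epoch, stopping before trial $t$ if it comes first. She sends the $S$ resulting states. Knowing the left $(j-1)$-marks, Bob completes the runs and outputs their codewords. By Lemma 6 with $k=S$ and a union bound over starting states, the left side of (3) is at most $2^S(2S^22^{-\tau})^S$. Jensen's inequality now gives
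$$\Pr[\mathcal E]=\mathbb E\varphi\le S2^{-\tau}+4S^22^{-\tau}\le5S^22^{-\tau}.$$

*There is no such level.* Then $x$ is $n$-clean. The first $2^n$ trials consist of one odd and one even $n$-epoch, and the starting state is fixed. The same simulation with $k=1$ bounds the probability by $2S2^{-\tau}$.

Adding all cases, the learner has zero loss in trial $t$ with probability at most $5nS^22^{-\tau}\le5/K$.

Finally, a symbol has no mark of any level with probability $(1-\alpha)^n\ge e^{-80\tau}\ge K^{-240}$. By Lemma 2(c), an unmarked codeword exists with probability at least $3/4$, and its multipath has zero loss throughout. So in each trial, with probability at least $3/4-5/K\ge1/2$, such a codeword exists and the learner pays at least one. Summing over trials and averaging gives the required loss sequence. ∎

**Remark.** On the sequences of Theorem 7, CH has regret $n^{O(\log n)}$ by (1). At the other extreme, a learner can go through the codewords in order, advancing after each nonzero loss. It uses $O(n\log n)$ bits and has regret $2^{O(n\log n)}$. So raising the memory from $O(n\log n)$ to $n^a$ bits improves the exponent by at most a logarithmic factor.

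## 4 The Memory Needed for Polynomial Regret

### 4.1 One Small Learner per Subproblem

Theorem 1.1 of Peng and Rubinstein (2023), at its smallest memory setting, gives an algorithm for $N$ experts with losses in $[0,1]$ that uses $\mathrm{polylog}(NT)$ bits. Its expected regret against an oblivious adversary is $\tilde O(\sqrt{NT})$. When $N$ is itself polylogarithmic, Hedge on rounded losses does the same. We combine this with the local regret decomposition familiar from counterfactual regret minimization (Zinkevich et al., 2007).

**Theorem 8.** *Every multi-DAG has a learner with $|V|\,\mathrm{polylog}(|M|T)$ bits and regret $\tilde O(D^2\sqrt{|M|T})$.*

**Proof.** Each non-sink $v$ runs an independent copy of the expert algorithm on its outgoing multiedges. In trial $t$ this copy chooses $m_t(v)$. Predict with the multipath that always leaves $v$ through $m_t(v)$.

After seeing $\ell_t$, put $W_t=0$ at the sinks and compute
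$$W_t(m)=\ell_{t,m}+\sum_{u\in U}W_t(u)\ \text{ for }m=(v,U),\qquad W_t(v)=W_t(m_t(v)).$$
These values lie in $[0,D]$, and the learner's loss is $W_t(s)$. Give the copy at $v$ the losses $W_t(m)/D$. They depend only on the loss sequence and on the copies strictly below $v$, so they are oblivious to the copy at $v$.

For any multipath $\pi$, flow conservation gives
$$W_t(s)-\pi\cdot\ell_t=\sum_{m=(v,U)}\pi_m\big(W_t(v)-W_t(m)\big).$$
Sum over $t$ and take expectations. Each bracket contributes at most $\tilde O(D\sqrt{|M|T})$, and $\|\pi\|_1\le D$. ∎

### 4.2 Hidden Multiedges

For the matching lower bound we hide one permanently free multiedge at each vertex among many temporarily free ones. This subsection shows that permanent multiedges are hard to identify.

A random set $X$ is *$\theta$-spread* if $\Pr[A\subseteq X]\le\theta^{|A|}$ for every set $A$. The following decomposition is standard; see Göös, Pitassi and Watson (2017) and Kupavskii and Zakharov (2024). We prove the version we need.

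**Lemma 9.** *Let $X$ be a $\theta$-spread subset of a finite set, let $g(X)$ take at most $2^b$ values, and let $\gamma>0$ and $0<\delta<1$. The values of $X$ can be partitioned into an exceptional set of probability at most $\delta$ and a family of cells, such that on each cell:*

- *$g$ is constant;*
- *$X$ contains a fixed core $Z$ with $|Z|\le\gamma^{-1}\ln(2^b/\delta)$;*
- *conditioned on the cell, $X\setminus Z$ is $e^\gamma\theta$-spread.*

**Proof.** Treat each fiber of $g$ separately. While its unassigned part $W$ has probability above $\delta2^{-b}$, choose a maximal set $Z$ with
$$\Pr[Z\subseteq X\mid W]\ge(e^\gamma\theta)^{|Z|}.$$
The empty set qualifies, so $Z$ exists. Make $W\cap\{Z\subseteq X\}$ a cell. Maximality gives the spread condition. The inequality $(e^\gamma\theta)^{|Z|}\delta2^{-b}\le\theta^{|Z|}$ bounds the core. The leftover parts form the exceptional set. ∎

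For the rest of this section, $w$ is a large power of two and $p=w^{-5}$. A *$p$-random* set contains each element independently with probability $p$.

**Lemma 10.** *Let $\mu$ be a $2w^{-14}$-spread subset of a finite set, with $|\mu|\le w^2$. A deterministic procedure with $w$ bits of memory starts in a fixed state. It reads $k\le w$ samples $\mu\cup N_i$, where the $N_i$ are $p$-random and independent of each other and of $\mu$. From its final state it names at most $w$ elements. Then it names an element of $\mu$ with probability $O(w^{-2})$.*

**Proof.** Let $\mathbb P_0$ be the law of a $p$-random set. For each step and each state, apply Lemma 9 to the next-state function under $\mathbb P_0$, with $\gamma=w^{-3}$ and $\delta=w^{-3}p^{w^2}$. All cores have size at most $w^6$.

Given $\mu$, the law $\mathbb P_\mu$ of a sample is $\mathbb P_0$ conditioned on containing $\mu$. So an exceptional set has $\mathbb P_\mu$-probability at most $w^{-3}$, and the run meets one with probability at most $w^{-2}$. For a cell $E$ with core $Z$, Bayes' rule and the spread condition give
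$$\mathbb P_\mu(E)\le\mathbb P_0(E)\,e^{1/w}p^{-|\mu\cap Z|}. \tag{4}$$

Each cell determines the next state, and hence the next partition. So the products $\mathbb P_0(E_1)\cdots\mathbb P_0(E_i)$ over all possible sequences of $i$ cells sum to at most one.

For any fixed core $Z$,
$$\mathbb E\big[p^{-|\mu\cap Z|}\,\mathbf 1_{\mu\cap Z\ne\emptyset}\big]\le\sum_{\emptyset\ne A\subseteq Z}(2w^{-9})^{|A|}=O(w^{-3}).$$
Multiply (4) along a sequence of cells and sum over sequences. This shows that the $i$th core is the first to meet $\mu$ with probability $O(w^{-3})$. In the same way, the probability that all cores miss $\mu$ but a named element lies in $\mu$ is at most $e\cdot w\cdot2w^{-14}$. Summing over $i\le w$ finishes the proof. ∎

### 4.3 A Matching Lower Bound

**The Dynamic Programming Representation.** Let $c=14\log_2w$. Choose $\Gamma\subseteq[w]^c$ of size $w^{14}=2^c$ such that:

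- every value appears in every coordinate;
- every box $A_1\times\dots\times A_c$ with all $|A_i|\le w/2$ contains fewer than $cw$ tuples of $\Gamma$.

A uniformly random set of this size works for large $w$. The first property fails with probability at most $cw\,e^{-w^{13}}$. For the second, there are at most $2^{cw}$ boxes, and each fails with probability at most
$$\binom{(w/2)^c}{cw}(2/w)^{c\cdot cw}\le\frac1{(cw)!}.$$

Take a complete $c$-ary tree of height $h\ge1$ with $c^h\le w$. The root carries the single vertex $s$. Every other node $y$ carries vertices $(y,1),\dots,(y,w)$. If $y$ has children $y_1,\dots,y_c$, give each vertex of $y$ a multiedge to $\{(y_1,b_1),\dots,(y_c,b_c)\}$ for every $b\in\Gamma$.

A multipath uses one multiedge at each internal node. We have $|V|\le2c^hw$, $D\le c^h$ and $|M|\le w^{16}$.

**Regret Bound.** The adversary *plants* one uniformly random outgoing multiedge at every non-sink. For each node $y$ of height $j\ge1$, it also draws a $p$-random subset $N_y$ of the multiedges at $y$, afresh in every epoch of $w^{j-1}$ trials. All choices are independent. Planted multiedges and members of the current sets $N_y$ have loss zero. All other multiedges have loss one.

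**Theorem 11.** *On this multi-DAG, for every $T\le w^h$ and every $(w/4)$-bit learner, there is a loss sequence with $L^*=0$ and regret at least $T/2$.*

*Consequently, for all constants $\kappa,\beta>0$, there are arbitrarily large multi-DAGs on which guaranteeing regret $(D|M|)^\kappa T^{1-\beta}$ requires $|V|/(\log|V|)^{O(1)}$ bits. On these multi-DAGs every multipath has a description of $(\log|V|)^{O(1)}$ bits. Both exponents depend on $\kappa$ and $\beta$.*

**Proof.** Following planted multiedges gives $L^*=0$. Fix a trial, and suppose the prediction has zero loss in it. Then one of two things happens:

1. The predicted multiedge at the root is planted.
2. At some node $y$ the predicted multiedge lies in $N_y$, and the predicted multiedges at the children of $y$, if any, are planted.

Indeed, if the first fails, take a lowest node whose predicted multiedge is not planted.

For the first event, fix all randomness outside the root. Each root epoch is one sample in Lemma 10, with the last one cut off before the present trial. There are at most $w$ samples, so the probability is $O(w^{-2})$.

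For the second event at a node of height one, $N_y$ is fresh in the present trial, so the probability is at most $p$.

Now let $y$ have height at least two, and let $\mu$ be the set of planted multiedges at its children. This set is $w^{-14}$-spread and has size $cw\le w^2$. Fix all randomness except $\mu$, the current $N_y$, and the children's random sets during the current epoch of $y$. The learner's state at the start of this epoch is then a function of $\mu$.

Apply Lemma 9 to this function with $e^\gamma=2$ and $\delta=w^{-3}$. Condition on a cell. Its core $Z$ has size at most $w/4+3\log_2w\le w/2$. There are two ways for the second event to occur.

- *All the predicted child multiedges lie in $Z$.* The tails of $Z$ define a box with sides at most $w/2$. This leaves at most $w\cdot cw\le w^3$ possible multiedges at $y$. The set $N_y$ is independent of $Z$, so it contains one of them with probability at most $w^{-2}$.
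- *Some predicted child multiedge lies in $\mu\setminus Z$.* Fix $N_y$ as well. The starting state is fixed, $\mu\setminus Z$ is $2w^{-14}$-spread, and the epoch contains $w$ child epochs. Lemma 10 bounds the probability by $O(w^{-2})$.

There are at most $w$ internal nodes, so the learner has zero loss with probability $O(1/w)$. Averaging proves the first claim.

For the second claim take $h=\lceil(17\kappa+1)/\beta\rceil$ and $T=w^h$. Since $D|M|\le w^{17}$, we have $T/2>(D|M|)^\kappa T^{1-\beta}$. Finally, $w/4\ge|V|/(8c^h)$, and a multipath is described by $c$ bits per internal node. ∎

## 5 Conclusions and Future Work

The $|M|$ weights of EH and CH can be replaced by $\tilde O(|V|)$ bits at a polynomial cost in regret, and in the worst case no substantially smaller memory will do. With less memory, learning can take exponentially many trials even when good solutions are short. The table summarizes the situation on $\mathcal H_n$ when some codeword has zero loss.

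| Learner | Memory | Regret |
|---|---|---|
| Component Hedge | $n^{O(1)}$ weights | $n^{O(\log n)}$ |
| Any learner | $n^a$ bits | at least $2^{n-1}$ at $T=2^n$ |
| Exhaustive search | $O(n\log n)$ bits | $2^{O(n\log n)}$ |

Several questions remain.

- In Theorem 7 the multi-DAG has polynomial size, but $D$ is quasi-polynomial. Does the same bound hold with polynomial $D$?
- Theorem 7 gives an exponential horizon for memory that is a small power of $|V|$. Theorem 11 allows nearly linear memory but has shorter horizons. Can one instance with short solutions achieve both?
- The multiedges in Theorem 11 have logarithmically many heads. Is the threshold still nearly $|V|$ for binary recurrences?
- Our lower bounds use specially constructed multi-DAGs. The trade-offs for particular problems, such as matrix-chain multiplication, are not settled here.

## References

- B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.
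- J. Friedman. *A Proof of Alon's Second Eigenvalue Conjecture and Related Problems.* Memoirs of the AMS, 2008.
- M. Göös, T. Gur, S. Jain and J. Li. Quantum communication advantage in TFNP. *STOC*, 2025.
- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- P. Kolaitis and M. Vardi. On the expressive power of Datalog: tools and a case study. *JCSS*, 1995.
- W. Koolen, M. Warmuth and J. Kivinen. Hedging structured concepts. *COLT*, 2010.
- A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. *Advances in Mathematics*, 2024.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
- B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023. arXiv:2207.07974.
- H. Rahmanian, M. Warmuth and S. V. N. Vishwanathan. Online dynamic programming. arXiv:1706.00834, 2017.
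- R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.
- M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Information Theory*, 1996.
- V. Srinivas, D. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. arXiv:2204.09837, 2022.
- E. Takimoto and M. Warmuth. Path kernels and multiplicative updates. *JMLR*, 2003.
- R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Information Theory*, 1981.
- T. Yamakawa and M. Zhandry. Verifiable quantum advantage without structure. *FOCS*, 2022.
- M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.
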